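\documentclass[a4paper]{article}
\usepackage{geometry,parskip,amssymb,amsthm,amsmath,enumerate}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\cD}{\overline{\mathbb{D}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\artanh}{artanh}
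\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal multivariable gain and phase margins\\ via strictly accretive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest gain margin and the largest phase margin that a linear time-invariant controller can achieve for a rational multivariable plant. The margins are taken at the plant input, against all constant complex positive definite matrices and all constant unitary matrices, respectively, and are measured by the spectral norm of the logarithm. For every plant, achieving a given margin is shown to be a convex problem. If the plant has no poles and has full column rank on the stability boundary, the problem is a linear matrix inequality whose size is twice the number of unstable poles and zeros, and real plants admit real controllers. For such plants, if they have both unstable poles and unstable zeros, the classical scalar formulas turn out to be only upper bounds, which can be too large by any factor below two. We give the correct formulas for one unstable pole and one unstable zero at distinct points. Finally, simultaneous gain and phase perturbations, defined by the symmetric polar decomposition and with phases below $\pi/2$, are handled to within a factor of two.
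\end{abstract}

\section{Introduction}
A scalar feedback loop is commonly judged by how large a factor $re^{i\phi}$ can be inserted into it before it becomes unstable. The gain margin bounds $|\log r|$ when $\phi=0$, and the phase margin bounds $|\phi|$ when $r=1$. If the plant has both unstable poles and unstable zeros, then the best margins attainable with a linear time-invariant controller are
\begin{equation}\label{eq:scalar}
g^\star = 2\artanh(1/\gamma), \qquad \theta^\star = 2\arcsin(1/\gamma),
\end{equation}
where $\gamma$ is the infimal $H^\infty$ norm of the sensitivity function \cite{Tan80,KT}, \cite[Chp.~11]{DFT}. The proof maps the permitted values of the sensitivity conformally onto a disc, and the same device applies to simultaneous gain and phase perturbations, see \cite{RKL}.

For a plant with $n$ inputs the inserted factor is a matrix. Ringh and Qiu \cite{RQ} carried the logarithmic distance over to strictly accretive matrices by writing them as $PUP$, with $P$ positive definite and $U$ unitary, and measuring $\log P^2$ and $\log U$ separately. With the spectral norm, the largest balls of positive definite matrices and of unitary matrices that a loop tolerates give multivariable gain and phase margins of the kind introduced by Bar-on and Jonckheere \cite{BJ90,BJ91}. These margins can be computed for a given loop, see \cite{SZQ}. However, the conformal mapping argument does not optimize them over the controller. Instead, one either covers the perturbations by a disc \cite{SPG}, which is conservative, or alternates between controllers and multipliers as in $\mu$-synthesis \cite{ZDG}, which has no guarantee of reaching the optimum. The multivariable problem in \cite{Tan86} is a different one, since it concerns a scalar gain common to all channels.

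Here we solve the two optimization problems exactly. Suppose that the plant has no poles and has full column rank on the stability boundary, and that it has $\ell$ unstable poles and zeros in total. We associate with it three $\ell\times\ell$ matrices $Z_0$, $Z$ and $J$. The main result is that the gain margin $g$, respectively the phase margin $\theta$, is achievable if and only if there is a scalar polynomial $q$ of degree less than $\ell$ for which
\[
q(Z_0) \quad\text{and}\quad q(Z)\,e^{\zeta J} \quad \text{are strictly accretive},
\]
where $\zeta=g$, respectively $\zeta=i\theta$. This is a linear matrix inequality in $q$. For arbitrary rational plants we obtain an equivalent convex problem of infinite dimension. The results extend to a two-parameter family of uncertainty sets, and this family determines the optimal simultaneous margin for the matrices $PUP$ to within a factor of two. We do not obtain the exact value of this last margin.

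The proof builds on several known ideas. Absorbing a scalar multiplier into the Youla parameter is due to Rantzer and Megretski \cite{RM}, who treated uncertainty of rank one, and commuting multipliers are also used in \cite{SE}. Stability tests based on the numerical range and on matrix phases appear in \cite{Owens,CWKQ,RMCQK}, and the interpolation step follows Sarason \cite{Sarason} and \cite{BGR}. The new point is that the full-rank balls above, when viewed from a scalar matrix on their boundary, impose a condition on the numerical range alone. One scalar multiplier is then necessary as well as sufficient, and under the assumption above only finitely many of its values and derivatives matter.

The paper is organized as follows. Section~\ref{sec:background} collects the notation and the background material. In Section~\ref{sec:interpolation} we solve the Nevanlinna--Pick problem for functions with sectorial values. Section~\ref{sec:margins} introduces the family of uncertainty sets and contains the main results; there, Drury's geometric mean is used to obtain real controllers. In Section~\ref{sec:related} we derive sharp bounds and closed-form expressions, and treat simultaneous perturbations.

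\section{Background and notation}\label{sec:background}
We write $\mP_n$ and $\mU_n$ for the positive definite and the unitary $n\times n$ complex matrices. For a square matrix $A$, let $H(A):=\frac12(A+A^*)$ and $\im A:=\frac1{2i}(A-A^*)$. The set of strictly accretive matrices is $\mA_n:=\{A \mid H(A)\succ0\}$. It is a convex cone that is closed under inversion. The spectral norm is denoted by $\|\cdot\|$, and logarithms and powers are the principal ones.

Let $\mD$ be the open unit disc and $\mT$ the unit circle. By $\cO$ we denote the functions that are holomorphic in a neighborhood of $\cD$, and by $\cR$ the rational functions in $\cO$. A square matrix over $\cR$ is inner if it is unitary on $\mT$. The Hardy space of $\mC^n$-valued functions is denoted by $H^2$. We put $F^c(z):=\overline{F(\bar z)}$, with entrywise conjugation, and call $F$ real if $F^c=F$. Since $H(F)$ is harmonic, a function $F\in\cO^{n\times n}$ that is strictly accretive on $\mT$ is strictly accretive on $\cD$.

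\subsection{Gains, phases, and the geometric mean}
The numerical range $W(A):=\{x^*Ax \mid \|x\|=1\}$ is compact and convex, and $A$ is called sectorial if $0\notin W(A)$. A sectorial matrix has a unique symmetric polar decomposition $A=PUP$, with $P\in\mP_n$ and $U$ unitary and sectorial, and the arguments of the eigenvalues of $U$ are the phases of $A$ \cite{WCKQ}. For $g\ge0$ and $0\le\theta<\pi$ we consider the balls
\[
\mP_n(g):=\{P\in\mP_n \mid \|\log P\|\le g\},\qquad \mU_n(\theta):=\{U\in\mU_n \mid \|\log U\|\le\theta\},
\]
and for $\theta<\pi/2$ also their product in the sense of \cite{RQ},
\[
\mB_n(g,\theta):=\{PUP \mid P\in\mP_n,\ P^2\in\mP_n(g),\ U\in\mU_n(\theta)\}.
\]

The geometric mean of $A,B\in\mA_n$ is
\begin{equation}\label{eq:mean}
A\#B:=\frac2\pi\int_0^\infty \big(tA^{-1}+t^{-1}B^{-1}\big)^{-1}\frac{dt}{t}.
\end{equation}
It is the unique solution $G\in\mA_n$ of $GA^{-1}G=B$ \cite{Drury}. Consequently, $A\#B=B\#A$ and $(A\#B)^{-1}=A^{-1}\#B^{-1}$. For scalars it equals $A^{1/2}B^{1/2}$.

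\subsection{Stabilizing controllers and margins}\label{subsec:feedback}
We work in discrete time, with $z$ as the delay; continuous time corresponds to it by a M\"obius transformation. A plant $\cP$ is a rational $m\times n$ matrix with no pole at $0$, and a controller $K$ is a rational $n\times m$ matrix with no pole at $0$. Stability means internal stability of the negative feedback loop, and poles and zeros in $\mD$ are called unstable.

We use the Youla parametrization \cite{Vid}. There are coprime factorizations $\cP=ND^{-1}=\tilde D^{-1}\tilde N$ over $\cR$, and matrices $X_0,Y_0,\tilde X_0$ over $\cR$, all real if $\cP$ is real, such that
\begin{equation}\label{eq:bezout}
Y_0D+X_0N=I,\qquad DY_0+\tilde X_0\tilde N=I.
\end{equation}
The stabilizing controllers are $K_Q=Y^{-1}X$, where $Y=Y_0-Q\tilde N$, $X=X_0+Q\tilde D$, and $Q\in\cR^{n\times m}$ is such that $Y(0)$ is invertible. The sensitivity function is
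\[
S:=(I+K_Q\cP)^{-1}=S_0-DQ\tilde N,\qquad S_0:=DY_0 .
\]
By \eqref{eq:bezout}, $Y(0)$ and $\tilde N(0)$ have no common null vector. Hence $Y(0)$ can be made invertible by an arbitrarily small constant change of $Q$, which is real if the data are. All conditions on $Q$ below are open, so we will not mention this requirement again.

If $\Delta$ is a constant invertible matrix, then $\cP\Delta=N(\Delta^{-1}D)^{-1}$ is stabilized by $K_Q$ if and only if $Y\Delta^{-1}D+XN=I+Y(\Delta^{-1}-I)D$ is invertible on $\cD$. Since $S=DY$, this is equivalent to
\begin{equation}\label{eq:stable}
\det\big(S(z)+(I-S(z))\Delta\big)\ne0\qquad\text{for all } z\in\cD .
\end{equation}
We say that a controller \emph{tolerates} a set of invertible matrices if it stabilizes $\cP\Delta$ for every $\Delta$ in the set, and that the set is \emph{achievable} if some controller tolerates it. The optimal margins are
\[
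g^\star:=\sup\{g \mid \mP_n(g)\text{ is achievable}\},\qquad \theta^\star:=\sup\{\theta<\pi \mid \mU_n(\theta)\text{ is achievable}\}.
\]

\section{Interpolation by sectorial matrix functions}\label{sec:interpolation}
In this section we solve the interpolation problem to which the margin problems will be reduced. Two technical results are placed in Appendix~\ref{app}.

For $0\le\beta\le\pi/2$, let $\Sigma_\beta:=\{re^{i\phi}\mid r\ge0,\ |\phi|\le\beta\}$. We say that $F\in\cO^{n\times n}$ \emph{avoids} $-\Sigma_\beta$ if
\[
W(F(z))\cap(-\Sigma_\beta)=\emptyset\qquad\text{for all }z\in\cD .
\]
In other words, $F(z)$ is sectorial with phases in $(-\pi+\beta,\pi-\beta)$. This condition is open with respect to the supremum norm, and it is not convex when $\beta<\pi/2$. For $\beta<\pi/2$, let $\cC_\beta$ be the set of zero-free $\psi\in\cO$ with $|\arg\psi|<\pi/2-\beta$ on $\cD$, and let $\cC_{\pi/2}$ be the positive constants. Each $\cC_\beta$ is a convex cone, and
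\[
\cC_\beta=\{\psi^\nu\mid\psi\in\cC_0\}\quad\text{for }\beta<\pi/2,\qquad\text{where }\nu:=1-2\beta/\pi .
\]

The interpolation data are two inner matrices $\Theta_1,\Theta_2\in\cR^{n\times n}$ and a function $F_0\in\cO^{n\times n}$. Let $\ell$ be the degree of the Blaschke product $b:=\det\Theta_1\det\Theta_2$. The space
\begin{equation}\label{eq:space}
\cH:=\Theta_2^*H^2\ominus\Theta_1H^2=(H^2\ominus\Theta_1H^2)\oplus(\Theta_2^*H^2\ominus H^2)\subset L^2(\mT,\mC^n)
\end{equation}
has dimension $\ell$. For $F\in\cO^{n\times n}$, let $[F]$ denote the compression to $\cH$ of multiplication by $F$, regarded as an $\ell\times\ell$ matrix in an orthonormal basis. Note that $[\Theta_1Q\Theta_2]=0$ for all $Q\in\cO^{n\times n}$.

\begin{theorem}\label{thm:interpolation}
There is a $Q\in\cO^{n\times n}$ such that $F_0+\Theta_1Q\Theta_2$ avoids $-\Sigma_\beta$ if and only if $[\psi F_0]\in\mA_\ell$ for some $\psi\in\cC_\beta$.
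\end{theorem}

The theorem rests on the following factorization.

\begin{proposition}\label{prop:factor}
A function $F\in\cO^{n\times n}$ avoids $-\Sigma_\beta$ if and only if there is a $\psi\in\cC_\beta$ such that $\psi F$ is strictly accretive on $\cD$.
\end{proposition}

\begin{proof}
If $\psi\in\cC_\beta$, then $\re(\psi w)\le0$ for all $w\in-\Sigma_\beta$, which gives sufficiency. For $\beta=\pi/2$ we can take $\psi=1$ in the converse, so let $\beta<\pi/2$ and assume that $F$ avoids $-\Sigma_\beta$. For $z\in\mT$, put
\[
\mathcal I(z):=\{\chi\in\mathbb R \mid |\chi|<\pi/2-\beta,\ e^{i\chi}F(z)\in\mA_n\}.
\]
Separating the compact convex set $W(F(z))$ from the closed convex cone $-\Sigma_\beta$ gives a $\chi$ with $|\chi|\le\pi/2-\beta$ and $e^{i\chi}F(z)\in\mA_n$. As $\mA_n$ is open, $\mathcal I(z)$ is nonempty. It is an interval, because two of its points differ by less than $\pi$ and $\mA_n$ is a convex cone. Moreover, $\{(z,\chi)\mid\chi\in\mathcal I(z)\}$ is open in $\mT\times\mathbb R$. A partition of unity therefore gives a continuous function with $\chi(z)\in\mathcal I(z)$ on $\mT$. After a uniform approximation we may assume that $\chi=\im p$ for a polynomial $p$. By the maximum principle, $\psi:=e^{p}$ belongs to $\cC_\beta$. Finally, $\psi F$ is strictly accretive on $\mT$, and hence on $\cD$.
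\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interpolation}]
By Proposition~\ref{prop:factor}, a solution exists if and only if $\psi F_0+\Theta_1(\psi Q)\Theta_2$ is strictly accretive on $\cD$ for some $\psi\in\cC_\beta$ and some $Q$. Since $\psi$ has no zeros, $\psi Q$ ranges over all of $\cO^{n\times n}$ when $Q$ does. Now apply Lemma~\ref{lem:pick} to $\psi F_0$.
\end{proof}

The criterion is in fact finite-dimensional. Indeed, $bF_0=\Theta_1(\adj\Theta_1\,F_0\,\adj\Theta_2)\Theta_2$, so $[\psi F_0]$ depends only on $\psi$ modulo $b\cO$. Each $\psi\in\cO$ is congruent to a unique polynomial $q$ of degree less than $\ell$. Let $Z_0$ be the compression of multiplication by $z$ to the scalar space $H^2\ominus bH^2$.

\begin{proposition}\label{prop:finite}
Let $\beta<\pi/2$. The polynomials $q$ of degree less than $\ell$ that are congruent to an element of $\cC_\beta$ form a convex cone. It consists of those $q$ for which the eigenvalues of $q(Z_0)$ are nonzero with arguments in $(-\nu\pi/2,\nu\pi/2)$ and $q(Z_0)^{1/\nu}\in\mA_\ell$. For $\beta=0$, the condition is simply $q(Z_0)\in\mA_\ell$.
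\end{proposition}

\begin{proof}
The set is a linear image of $\cC_\beta$, and so it is a convex cone. Apply Lemmas~\ref{lem:pick} and~\ref{lem:algebra} with $n=1$, $\Theta_1=b$ and $\Theta_2=1$. They show that $q$ and $\psi$ are congruent if and only if $q(Z_0)=\psi(Z_0)$, and that the matrices $\psi(Z_0)$ with $\psi\in\cC_0$ are exactly the strictly accretive polynomials in $Z_0$. This settles the case $\beta=0$. The general case follows by taking $\nu$th powers, since $q(Z_0)^{1/\nu}$ is again a polynomial in $Z_0$.
\end{proof}

\section{A family of uncertainty sets and their controllers}\label{sec:margins}
We now embed the balls $\mP_n(g)$ and $\mU_n(\theta)$ in one family of sets, and characterize the achievable members of this family.

\begin{definition}\label{def:lens}
Let $g\ge0$ and $0\le\theta<\pi$, not both zero, and put $x:=\tanh(g/2)$ and $y:=\tan(\theta/2)$. Define
\[
(\zeta,\beta):=\begin{cases}(g,\ 2\arctan(y/x)) & \text{if }x\ge y,\\ (i\theta,\ 2\arctan(x/y)) & \text{if }x<y,\end{cases}\qquad a:=e^{-\zeta}.
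\]
The \emph{lens} $\mL_n(g,\theta)$ is the set of $n\times n$ matrices $\Delta$ such that
\[
W(E(\Delta))\subset\Sigma_\beta,\qquad\text{where }E(\Delta):=(I-a\Delta)^*(\Delta-aI).
\]
\end{definition}

Expanding the product gives
\begin{subequations}\label{eq:E}
\begin{align}
a^{-1}E(\Delta)&=2\cosh g\,H(\Delta)-\Delta^*\Delta-I+2i\sinh g\,\im\Delta &&\text{if }\zeta=g,\\
E(\Delta)&=2H(\Delta)-\cos\theta\,(\Delta^*\Delta+I)+i\sin\theta\,(I-\Delta^*\Delta) &&\text{if }\zeta=i\theta.
\end{align}
\end{subequations}
For $\beta=0$ the requirement is $E(\Delta)\succeq0$, and hence
\[
\mL_n(g,0)=\mP_n(g),\qquad \mL_n(0,\theta)=\mU_n(\theta).
\]
For $x=y$ we get the disc $\|\Delta-\cosh g\,I\|\le\sinh g$. In general, $\mL_1(g,\theta)$ is bounded by two circular arcs that together pass through $e^{\pm g}$ and $e^{\pm i\theta}$. Every lens contains $I$, $aI$ and $a^{-1}I$. Since $x<1$, we have $|\im\zeta|+\beta<\pi$, so the numbers $-a$, $-\bar a$ and $-a^{-1}$ lie outside $\Sigma_\beta$. It follows that a lens is compact and consists of invertible matrices.

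\begin{lemma}\label{lem:matrix}
For an $n\times n$ matrix $F$, the following are equivalent:
\begin{enumerate}[i)]
\item $W(F)\cap(-\Sigma_\beta)=\emptyset$;
\item $F(I-a\Delta)+\Delta-aI$ is invertible for all $\Delta\in\mL_n(g,\theta)$;
\item the same holds for all normal $\Delta\in\mL_n(g,\theta)$ with at most two distinct eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume i), and suppose that $h\ne0$ is a null vector of the matrix in ii). Put $w:=(I-a\Delta)h$ and $w':=(\Delta-aI)h$, so that $w'=-Fw$. Then $w\neq0$, since $w+aw'=(1-a^2)h$ and $a^2\ne1$. But $w^*Fw=-h^*E(\Delta)h\in-\Sigma_\beta$, which contradicts i). Thus i) implies ii), and clearly ii) implies iii).

If i) fails, then $v^*Fv=-\mu$ for a unit vector $v$ and some $\mu\in\Sigma_\beta$. Let
\[
\delta:=\frac{a+\mu}{1+a\mu},\qquad \Delta:=\delta vv^*+a^{-1}(I-vv^*).
\]
Then $I-a\Delta=(1-a\delta)vv^*$ and $\delta-a=\mu(1-a\delta)$. Hence $E(\Delta)=\mu|1-a\delta|^2vv^*$, so that $\Delta\in\mL_n(g,\theta)$. Moreover, $v^*\big(F(I-a\Delta)+\Delta-aI\big)=0$, and so iii) fails.
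\end{proof}

This leads to a convex formulation that is valid for all plants. Put
\[
F_0:=aI+(a^{-1}-a)S_0 .
\]

\begin{theorem}\label{thm:convex}
For any plant, $\mL_n(g,\theta)$ is achievable if and only if there are $\psi\in\cC_\beta$ and $R\in\cO^{n\times m}$ such that
\begin{equation}\label{eq:convex}
\psi F_0+DR\tilde N\quad\text{is strictly accretive on }\cD .
\end{equation}
In this case $aK_Q$ tolerates $\mL_n(g,\theta)$ for every $Q\in\cR^{n\times m}$ sufficiently close to $R/((a-a^{-1})\psi)$ on $\cD$. Moreover, a controller tolerates $\mL_n(g,\theta)$ as soon as it tolerates the normal matrices in this set that have at most two distinct eigenvalues.
\end{theorem}

\begin{proof}
Since $a^{-1}I\in\mL_n(g,\theta)$, we only need to consider controllers $K$ that stabilize $a^{-1}\cP$. These are the controllers $K=aK_Q$. With $S=S_0-DQ\tilde N$, define
\begin{equation}\label{eq:F}
F:=aI+(a^{-1}-a)S=F_0+(a-a^{-1})DQ\tilde N=(aI+K\cP)^{-1}(I+aK\cP).
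\end{equation}
Now $K$ stabilizes $\cP\Delta$ if and only if $K_Q$ stabilizes $\cP(a\Delta)$, and
\[
(a^{-1}-a)\big(S+(I-S)a\Delta\big)=F(I-a\Delta)+\Delta-aI .
\]
By \eqref{eq:stable} and Lemma~\ref{lem:matrix}, $K$ therefore tolerates $\mL_n(g,\theta)$ if and only if $F$ avoids $-\Sigma_\beta$, and it suffices to test the normal matrices in the statement. By Proposition~\ref{prop:factor}, $F$ avoids $-\Sigma_\beta$ if and only if \eqref{eq:convex} holds for some $\psi\in\cC_\beta$ and $R=(a-a^{-1})\psi Q$. Conversely, a solution of \eqref{eq:convex} gives a $Q$ over $\cO$ for which $F$ avoids $-\Sigma_\beta$. This property persists for nearby rational $Q$, such as Taylor polynomials of high degree.
\end{proof}

Next, we reduce \eqref{eq:convex} to finitely many variables. We call a plant \emph{regular} if it has no poles on $\mT$ and has full column rank at every point of $\mT$. For a regular plant, inner-outer factorization gives
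\[
D=\Theta_1D_o,\qquad \tilde N=N_o\Theta_2,
\]
where $\Theta_1,\Theta_2\in\cR^{n\times n}$ are inner, $D_o$ is invertible over $\cR$, and $N_o$ is left invertible over $\cR$. Hence $D\cO^{n\times m}\tilde N=\Theta_1\cO^{n\times n}\Theta_2$. The degrees of $\Theta_1$ and $\Theta_2$ are the numbers of unstable poles and of unstable zeros, respectively, and their sum is $\ell$.

By \eqref{eq:bezout}, both $\Theta_1^{-1}S_0$ and $(I-S_0)\Theta_2^{-1}$ belong to $\cR^{n\times n}$. Thus $S_0$ lies in the algebra $\cA$ of Lemma~\ref{lem:algebra}, on which $F\mapsto[F]$ is multiplicative. With respect to the splitting \eqref{eq:space},
\begin{equation}\label{eq:Pi}
\Pi:=[S_0]=\begin{pmatrix}0&C\\0&I\end{pmatrix}
\end{equation}
for some matrix $C$. This is a projection, and it commutes with $Z:=[zI]$. We put $J:=2\Pi-I$. The matrices $Z_0$, $Z$ and $J$ depend on the plant only.

\begin{theorem}\label{thm:main}
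For a regular plant, $\mL_n(g,\theta)$ is achievable if and only if
\begin{equation}\label{eq:main}
\psi(Z)\,e^{\zeta J}\in\mA_\ell\qquad\text{for some }\psi\in\cC_\beta .
\end{equation}
In particular, $\mP_n(g)$ with $g>0$, respectively $\mU_n(\theta)$ with $0<\theta<\pi$, is achievable if and only if there is a polynomial $q$ of degree less than $\ell$ such that
\begin{equation}\label{eq:lmi}
H\big(q(Z_0)\big)\succ0,\qquad H\big(q(Z)\,e^{\zeta J}\big)\succ0,
\end{equation}
where $\zeta=g$, respectively $\zeta=i\theta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:convex}, Proposition~\ref{prop:factor} and Theorem~\ref{thm:interpolation}, the lens is achievable if and only if $[\psi F_0]\in\mA_\ell$ for some $\psi\in\cC_\beta$. By Lemma~\ref{lem:algebra},
\[
[\psi F_0]=\psi(Z)\big(e^{-\zeta}(I-\Pi)+e^{\zeta}\Pi\big)=\psi(Z)\,e^{\zeta J}.
\]
The second statement is the case $\beta=0$, combined with Proposition~\ref{prop:finite}.
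\end{proof}

The optimal margins can thus be computed by bisection, where each step is a linear matrix inequality in $2\ell$ real variables. For $0<\beta<\pi/2$, Proposition~\ref{prop:finite} shows that \eqref{eq:main} is still a convex problem in the same variables.

\begin{remark}\label{rem:pick}
Suppose that the unstable poles $p_i$ and zeros $z_j$ are all simple and distinct. Choose unit vectors with $u_i^*\Theta_1(p_i)=0$ and $\Theta_2(z_j)v_j=0$; these are the input directions of the poles and zeros. The functions $u_i/(1-\bar p_iz)$ and $v_j/(z-z_j)$ form a basis of $\cH$, and $u_i^*S_0(p_i)=0$, $S_0(z_j)v_j=v_j$. With $\alpha_i:=e^{-\zeta}q(p_i)$ and $\omega_j:=e^{\zeta}q(z_j)$, the second inequality in \eqref{eq:lmi} becomes
\[
\begin{pmatrix}
\Big[\dfrac{(\alpha_i+\bar\alpha_k)\,u_i^*u_k}{1-p_i\bar p_k}\Big]_{i,k} & \Big[\dfrac{(\alpha_i-\omega_j)\,u_i^*v_j}{p_i-z_j}\Big]_{i,j}\\[3mm]
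* & \Big[\dfrac{(\bar\omega_j+\omega_l)\,v_j^*v_l}{1-\bar z_jz_l}\Big]_{j,l}
\end{pmatrix}\succ0 .
\]
The first inequality is the scalar Pick condition for the values $q(p_i)$ and $q(z_j)$.
\end{remark}

\begin{remark}
A plant of full column normal rank may fail to be regular because of poles or zeros on $\mT$. This happens, for example, when it comes from a strictly proper plant in continuous time. By compactness, $K(z)$ tolerates a lens for $\cP(z)$ if and only if $K(\rho z)$ tolerates it for $\cP(\rho z)$ for all $\rho>1$ close to $1$. The latter plants are regular. Hence a lens is achievable for $\cP$ if and only if \eqref{eq:main} holds for $\cP(\rho z)$ for all $\rho>1$ close to $1$.
\end{remark}

When $\zeta=i\theta$, the controller in Theorem~\ref{thm:convex} has complex coefficients even if the plant is real. The convex problem \eqref{eq:convex} is then not invariant under conjugation, so an arithmetic average does not repair this. The geometric mean does.

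\begin{theorem}\label{thm:real}
If a lens is achievable for a real regular plant, then it is tolerated by a real controller.
\end{theorem}

\begin{proof}
Let $K$ tolerate the lens, let $F$ be as in \eqref{eq:F}, and choose $\psi\in\cC_\beta$ such that $G:=\psi F$ is strictly accretive on $\cD$. For a function $V$, write $\hat V:=V^c$ if $\zeta=g$, and $\hat V:=(V^c)^{-1}$ if $\zeta=i\theta$. Then $\hat\psi\in\cC_\beta$, and $\hat G=\hat\psi\hat F$ is strictly accretive on $\cD$.

Since $\bar a^{-1}I$ belongs to the lens, $K^c$ stabilizes $a^{-1}\cP$. The last expression in \eqref{eq:F} shows that the function associated with $K^c$ is $\hat F$. Hence both $F$ and $\hat F$ belong to $\cA$, and $[F]=[\hat F]=e^{\zeta J}$. Define
\[
G_*:=G\#\hat G,\qquad \psi_*:=\psi\#\hat\psi\in\cC_\beta,\qquad F_*:=G_*/\psi_* .
\]
By Proposition~\ref{prop:factor}, $F_*$ avoids $-\Sigma_\beta$. The symmetry and the inversion rule of the mean give $\hat F_*=F_*$. Furthermore, the integral \eqref{eq:mean} converges uniformly in a neighborhood of $\cD$. By Lemma~\ref{lem:algebra} we thus have $G_*\in\cA$ and
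\[
[G_*]=\frac2\pi\int_0^\infty\big(t\psi(Z)^{-1}+t^{-1}\hat\psi(Z)^{-1}\big)^{-1}\frac{dt}{t}\;e^{\zeta J}=\psi_*(Z)\,e^{\zeta J},
\]
so that $[F_*]=e^{\zeta J}$.

Now let $f(w):=(w-a)/((1-a)(w+1))$. Since $-1\in-\Sigma_\beta$, the function $S_*:=f(F_*)$ is well defined and belongs to $\cA$. It is real, because $f^c=f$ if $\zeta=g$, while $f^c(1/w)=f(w)$ if $\zeta=i\theta$. From $f(a)=0$ and $f(a^{-1})=1$ we get $[S_*]=\Pi$. Therefore $S_*=S_0-DQ_*\tilde N$ for some $Q_*$ over $\cO$, and after averaging $Q_*$ with $Q_*^c$ we may take it to be real. Finally,
\[
S_*+(I-S_*)\Delta=(1-a)^{-1}(F_*+I)^{-1}\big(F_*(I-a\Delta)+\Delta-aI\big),
\]
so by Lemma~\ref{lem:matrix} the function $S_*$ satisfies \eqref{eq:stable} for all $\Delta$ in the lens. By compactness this remains true when $Q_*$ is replaced by a Taylor polynomial $Q$ of high degree. The controller $K_Q$ is real and tolerates the lens.
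\end{proof}

\section{Explicit margins and some related results}\label{sec:related}
We first compare Theorem~\ref{thm:main} with the scalar formulas \eqref{eq:scalar}. Then we return to the sets $\mB_n(g,\theta)$.

\subsection{Sharp bounds and closed-form expressions}
In this subsection the plant is regular and has at least one unstable pole and at least one unstable zero. Put $\gamma:=\|\Pi\|=(1+\|C\|^2)^{1/2}$. By Nehari's theorem, this is the infimum of $\|S\|_\infty$ over the stabilizing controllers. We use the convention $\artanh1=\infty$.

By \eqref{eq:Pi}, the matrix $\alpha(I-\Pi)+\omega\Pi$ is strictly accretive if and only if
\begin{equation}\label{eq:two}
\re\alpha>0,\qquad 4\re\alpha\,\re\omega>(\gamma^2-1)|\alpha-\omega|^2 .
\end{equation}
For $\alpha$ and $\omega$ in the right half-plane, let $\eta:=\frac12(\log\omega-\log\alpha)$ and $\chi:=\frac12(\arg\omega+\arg\alpha)$. Then \eqref{eq:two} reads
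\[
\cos^2(\im\eta)-\sin^2\chi>(\gamma^2-1)\big(\sinh^2(\re\eta)+\sin^2(\im\eta)\big),
\]
and therefore it implies
\begin{equation}\label{eq:rect}
|\re\eta|<\artanh(1/\gamma),\qquad |\im\eta|<\arcsin(1/\gamma).
\end{equation}
Conversely, if $\eta$ is real or purely imaginary and satisfies \eqref{eq:rect}, then \eqref{eq:two} holds for $\alpha=e^{-\eta}$ and $\omega=e^\eta$.

\begin{theorem}\label{thm:bounds}
For a regular plant with both unstable poles and unstable zeros,
\[
\artanh\frac1\gamma\le g^\star\le2\artanh\frac1\gamma,\qquad \arcsin\frac1\gamma\le\theta^\star\le2\arcsin\frac1\gamma .
\]
\end{theorem}

\begin{proof}
The lower bounds follow by taking $\psi=1$ in \eqref{eq:main}. For the upper bounds, let $\psi\in\cC_0$ satisfy \eqref{eq:main}. The compression $\psi(Z)=[\psi I]$ is strictly accretive, and hence so is
\[
M:=\big(\psi(Z)e^{\zeta J}\big)\#\,\psi(Z)^{-1}.
\]
Since $|\im\zeta|<\pi$, we have $(e^{\pm\zeta}w)\#w^{-1}=e^{\pm\zeta/2}$ whenever $w$ and $e^{\pm\zeta}w$ lie in the open right half-plane. Apply this identity, by the holomorphic functional calculus, to the restrictions of $\psi(Z)$ to the two eigenspaces of $J$. This gives $M=e^{\zeta J/2}$, and so $\eta=\zeta/2$ satisfies \eqref{eq:rect}.
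\end{proof}

The lower bounds are the margins guaranteed by the best disc, that is, by the case $\beta=\pi/2$. For $n=1$ the upper bounds are attained. Indeed, if $e^{\zeta J/2}\in\mA_\ell$, then Lemma~\ref{lem:pick} provides a $\psi\in\cC_0$ with $\psi(Z)=e^{-\zeta J/2}$, and we recover \eqref{eq:scalar}. For $n\ge2$ the margins are not determined by $\gamma$, as the next result shows.

\begin{theorem}\label{thm:closed}
Suppose that a regular plant has exactly one unstable pole $p$ and exactly one unstable zero $z_1\ne p$, counted with multiplicity, and let $u$ and $v$ be their directions as in Remark~\ref{rem:pick}. Put $\gamma_0:=|1-\bar pz_1|/|p-z_1|$. Then $\gamma^2=1+|u^*v|^2(\gamma_0^2-1)$, and
\[
g^\star=\artanh\frac1\gamma+\artanh\frac1{\gamma_0},\qquad \theta^\star=\arcsin\frac1\gamma+\arcsin\frac1{\gamma_0}.
\]
\end{theorem}

The expression for $\gamma$ is known, see \cite{Chen}.

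\begin{proof}
Normalizing the basis in Remark~\ref{rem:pick} gives
\[
|C|^2=|u^*v|^2\,\frac{(1-|p|^2)(1-|z_1|^2)}{|p-z_1|^2}=|u^*v|^2(\gamma_0^2-1),
\]
and $\psi(Z)=\psi(p)(I-\Pi)+\psi(z_1)\Pi$. Hence \eqref{eq:main} is condition \eqref{eq:two} for $\alpha=e^{-\zeta}\psi(p)$ and $\omega=e^{\zeta}\psi(z_1)$. By Pick's theorem, the pairs $(\psi(p),\psi(z_1))$ with $\psi\in\cC_0$ are exactly those that satisfy \eqref{eq:two} with $\gamma_0$ in place of $\gamma$.

Suppose that \eqref{eq:main} holds, and let $\eta_0:=\frac12(\log\psi(z_1)-\log\psi(p))$. The number $\zeta+\log\psi(z_1)$ has imaginary part in $(-3\pi/2,3\pi/2)$, and its exponential $\omega$ has positive real part. It therefore equals $\log\omega$. Likewise, $\log\alpha=-\zeta+\log\psi(p)$. Thus $\zeta=\eta-\eta_0$, and applying \eqref{eq:rect} to $\eta$ and to $\eta_0$ shows that the margins are at most the stated values.

Conversely, let $\zeta=g$ or $\zeta=i\theta$, with $g$ or $\theta$ below the stated value. Write $\zeta=\eta-\eta_0$, where $\eta$ and $-\eta_0$ are positive multiples of $\zeta$ that satisfy \eqref{eq:rect} with $\gamma$ and with $\gamma_0$, respectively. Then there is a $\psi\in\cC_0$ with $\psi(p)=e^{-\eta_0}$ and $\psi(z_1)=e^{\eta_0}$, and it satisfies \eqref{eq:main}.
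\end{proof}

\begin{example}
For $n\ge2$, every value of $|u^*v|$ occurs among the plants $\Theta^{-1}\Theta_2$ with two inner factors of degree one. Take $p=1/3$, $z_1=0$ and $|u^*v|^2=3/8$, so that $\gamma_0=3$ and $\gamma=2$. The optimal ratio between the largest and the smallest tolerated gain is $e^{2g^\star}=6$, whereas the best disc guarantees $3$ and \eqref{eq:scalar} predicts $9$. Similarly, $\theta^\star\approx49.5^\circ$, to be compared with $30^\circ$ and $60^\circ$. More generally, fix $\gamma>1$ and let $\gamma_0$ range over $[\gamma,\infty)$. Each margin then takes every value above the lower bound and up to the upper bound in Theorem~\ref{thm:bounds}, so all four bounds are sharp.
\end{example}

\subsection{On simultaneous gain and phase perturbations}
The factors of a matrix $PUP\in\mB_n(g,\theta)$ need not commute. Nevertheless, for the purpose of stabilization this set lies between two lenses whose parameters differ by a factor of two, regardless of $n$.

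\begin{theorem}\label{thm:box}
Let $g\ge0$ and $0\le\theta<\pi/2$, not both zero. For any plant, a controller that tolerates $\mB_n(g,\theta)$ also tolerates $\mL_n(g,\theta)$. Moreover, $\mB_n(g,\theta)\subset\mL_n(2g,2\theta)$. Consequently, if $\mB_n(g,\theta)$ is achievable, then the convex problem \eqref{eq:convex} for $\mL_n(g,\theta)$ is feasible, and the resulting controllers tolerate $\mB_n(g/2,\theta/2)$.
\end{theorem}

\begin{proof}
If $g=0$ or $\theta=0$, then $\mB_n(g,\theta)=\mL_n(g,\theta)$ and the claims are clear. So let $g,\theta>0$. The lens is then given by $H(E(\Delta))\succeq\pm\cot\beta\,\im E(\Delta)$, and the case $\zeta=g$ occurs exactly when $\cosh g\cos\theta\ge1$. Inserting $\cot\beta=|x^2-y^2|/(2xy)$ into \eqref{eq:E}, we find that $\mL_n(g,\theta)$ is described by
\begin{subequations}\label{eq:discs}
\begin{align}
&\Delta^*\Delta+I\preceq2H\big((\cosh g\pm i\kappa)\Delta\big)&&\text{if }\zeta=g,\label{eq:discs1}\\
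&s\Delta^*\Delta+tI\preceq2H(\Delta),\quad t\Delta^*\Delta+sI\preceq2H(\Delta)&&\text{if }\zeta=i\theta.\label{eq:discs2}
\end{align}
\end{subequations}
Here $\kappa:=(\cosh g\cos\theta-1)/\sin\theta\ge0$, while $s>t$ are determined by $s+t=2\cos\theta$ and $se^g+te^{-g}=2$. In particular, $s>0$.

Let $e^{\lambda+i\phi}$, with $|\phi|\le\pi$, be an eigenvalue of a normal matrix in $\mL_n(g,\theta)$. In the first case, \eqref{eq:discs1} gives $\cosh\lambda\le\cosh g\cos\phi-\kappa|\sin\phi|$. The right-hand side decreases in $|\phi|$ while it is positive, and it equals $1$ at $|\phi|=\theta$. In the second case, \eqref{eq:discs2} gives $se^{|\lambda|}+te^{-|\lambda|}\le2\cos\phi$. The left-hand side increases in $|\lambda|$, and it equals $2\cos\theta$ at $0$ and $2$ at $g$. In both cases $|\lambda|\le g$ and $|\phi|\le\theta$. Hence the normal matrices in $\mL_n(g,\theta)$ belong to $\mB_n(g,\theta)$, and the first claim follows from Theorem~\ref{thm:convex}.

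For the inclusion, let $\Delta=PUP\in\mB_n(g,\theta)$. Congruence by $P^{-1}$ turns $\Delta^*\Delta$, $I$ and $\Delta$ into $U^*P^2U$, $P^{-2}$ and $U$, respectively. We have $P^2+P^{-2}\preceq2\cosh g\,I$ and
\[
\|U^*P^2U-P^2\|=\|P^2U-UP^2\|\le2\,\|P^2-\cosh g\,I\|\,\|U-\cos\theta\,I\|\le2\sinh g\sin\theta .
\]
Therefore
\begin{equation}\label{eq:sum}
U^*P^2U+P^{-2}\preceq2(\cosh g+\sinh g\sin\theta)I .
\end{equation}
Moreover, $2\sinh g\sin\theta\le\sinh^2g+\sin^2\theta=\cosh^2g-\cos^2\theta$, which gives
\begin{equation}\label{eq:amgm}
\sinh g\sin\theta\le\cosh g\,(\cosh g-\cos\theta).
\end{equation}
From now on, $\kappa$, $s$ and $t$ refer to $\mL_n(2g,2\theta)$.

If $\cosh2g\cos2\theta\ge1$, then
\[
H\big((\cosh2g\pm i\kappa)U\big)\succeq(\cosh2g\cos\theta-\kappa\sin\theta)I=\frac{\cosh^2g}{\cos\theta}\,I .
\]
By \eqref{eq:amgm}, $\cos\theta\,(\cosh g+\sinh g\sin\theta)\le\cosh^2g$. Together with \eqref{eq:sum}, this proves \eqref{eq:discs1} for the parameters $(2g,2\theta)$.

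If $\cosh2g\cos2\theta<1$, then, since $H(U)\succeq\cos\theta\,I$, it suffices to bound both $sU^*P^2U+tP^{-2}$ and $tU^*P^2U+sP^{-2}$ by $2\cos\theta\,I$. Adding the two equations that determine $s$ and $t$ gives
\[
se^g+te^{-g}=\frac{2\cos^2\theta}{\cosh g}.
\]
For $t\le0$ this number bounds both matrices, and it is at most $2\cos\theta$. For $t>0$, write $s=(s-t)+t$ and use \eqref{eq:sum} to obtain the bound $se^g+te^{-g}+2t\sinh g\sin\theta$. Since $t\le\cos2\theta$, we have
\[
t\cosh^2g\le\tfrac12\cos2\theta\,(1+\cosh2g)\le\tfrac12(\cos2\theta+1)\le\cos\theta .
\]
By \eqref{eq:amgm}, the bound is thus at most
\[
\frac{2\cos^2\theta+2\cos\theta\,(\cosh g-\cos\theta)}{\cosh g}=2\cos\theta .
\]
This proves the inclusion. The last claim follows by applying it to $(g/2,\theta/2)$.
\end{proof}

\begin{remark}
The distances in \cite{RQ} use general unitarily invariant norms. Let $\mB_n'(g,\theta)$ be defined like $\mB_n(g,\theta)$, but with any two such norms, normalized to equal $1$ on orthogonal projections of rank one. Then $\mB_n'(g,\theta)\subset\mB_n(g,\theta)$. In the other direction, suppose that a normal $\Delta$ with at most two distinct eigenvalues violates \eqref{eq:stable}. A corresponding null vector lies in a $\Delta$-invariant subspace of dimension at most two, and we may replace $\Delta$ by the identity on the orthogonal complement. Hence a controller that tolerates $\mB_n'(g,\theta)$ tolerates $\mL_n(g/2,\theta/2)$. The convex problem thus determines the optimal size of $\mB_n'(g,\theta)$ to within a factor of four.
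\end{remark}

\section{Conclusions}
We have shown that the multivariable gain and phase margins, taken against complex positive definite and unitary matrices, can be optimized by convex programming. For regular plants the test is a linear matrix inequality, which asks that two matrices built from the unstable poles and zeros be strictly accretive. For one unstable pole and one unstable zero at distinct points, the factor two in the scalar formulas splits into a sum of two terms, and only one of them depends on the directions.

Two questions remain open. First, Theorem~\ref{thm:box} does not give the exact optimum for $\mB_n(g,\theta)$ when both $g$ and $\theta$ are positive. Our reduction uses the fact that the circles bounding a lens have a common point, and $\mB_1(g,\theta)$ lacks this property. Second, for perturbations that are required to be real, such as real symmetric gains or rotations, the margins found here are only lower bounds. Does either of these problems have an exact convex formulation?

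\begin{appendices}
\section{Technical results for Section~\ref{sec:interpolation}}\label{app}
The first lemma is a form of the bitangential Nevanlinna--Pick theorem, cf.~\cite{Sarason,BGR}. We include a proof since we need it for arbitrary multiplicities.

\begin{lemma}\label{lem:pick}
Let $G_0\in\cO^{n\times n}$. There is a $Q\in\cO^{n\times n}$ such that $G:=G_0+\Theta_1Q\Theta_2$ is strictly accretive on $\cD$ if and only if $[G_0]\in\mA_\ell$.
\end{lemma}

\begin{proof}
Let $d\sigma$ be the normalized arc length on $\mT$. Necessity follows from $\langle[G_0]f,f\rangle=\int f^*Gf\,d\sigma$ for $f\in\cH$.

Conversely, suppose that no $Q$ exists. In the space of continuous Hermitian matrix functions on $\mT$, the affine set $\{H(G_0+\Theta_1Q\Theta_2)\}$ then misses the open convex cone of positive definite functions. By the Hahn--Banach theorem, there is a nonzero positive semidefinite matrix measure $\mu$ such that
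\[
\int\tr\big(H(G_0)\,d\mu\big)\le0,\qquad \int z^k\,\Theta_2\,d\mu\,\Theta_1=0\quad\text{for all }k\ge0 .
\]
By the theorem of F.~and M.~Riesz, $d\mu=V\,d\sigma$, where $\Theta_2V\Theta_1$ has entries in $zH^1$. In particular, $bV$ has entries in $H^1$. Write $b=z^\ell\bar r/r$ on $\mT$, where $r$ is a polynomial without zeros in $\cD$. Then $|r|^2V=z^{-\ell}r^2bV$ is Hermitian and has no Fourier coefficients below $-\ell$, so it is a trigonometric polynomial. Thus $V$ is rational and bounded on $\mT$.

By spectral factorization \cite{Youla}, $\Theta_2V\Theta_2^*=\Phi\Phi^*$ on $\mT$, where $\Phi$ is a matrix over $\cR$ with full column rank at every point of $\mD$. Put $f:=\Theta_2^*\Phi$, so that $V=ff^*$ and $\Phi\,(f^*\Theta_1)=\Theta_2V\Theta_1$. By the rank condition, the rational extension of $f^*\Theta_1$ is holomorphic in $\mD$ and vanishes at $0$. Hence the columns $f_j$ of $f$ lie in $\Theta_2^*H^2$ and are orthogonal to $\Theta_1H^2$, that is, they belong to $\cH$. They are not all zero, and
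\[
\sum_j\re\langle[G_0]f_j,f_j\rangle=\int\tr\big(H(G_0)V\big)\,d\sigma\le0 .
\]
Therefore $[G_0]\notin\mA_\ell$.
\end{proof}

\begin{lemma}\label{lem:algebra}
Let $\cA$ be the set of $F\in\cO^{n\times n}$ for which $\Theta_1^{-1}F\Theta_1$ and $\Theta_2F\Theta_2^{-1}$ belong to $\cO^{n\times n}$. Then $\cA$ is an algebra containing the scalar functions. It is closed under uniform limits in a neighborhood of $\cD$, and it contains $F^{-1}$ whenever $F\in\cA$ is invertible on $\cD$. The map $F\mapsto[F]$ is a homomorphism on $\cA$ with kernel $\Theta_1\cO^{n\times n}\Theta_2$. Moreover, $Z=[zI]$ has its eigenvalues in $\mD$, and $[\psi I]=\psi(Z)$ for $\psi\in\cO$.
\end{lemma}

\begin{proof}
A function $F\in\cO^{n\times n}$ belongs to $\cA$ exactly when multiplication by $F$ leaves both $\Theta_1H^2$ and $\Theta_2^*H^2$ invariant. This shows that $\cA$ is an algebra that contains the scalars and is closed under the stated limits. The claim about inverses holds since $\Theta_1^{-1}F\Theta_1$ and $\Theta_2F\Theta_2^{-1}$ have the same determinant as $F$.

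For $F\in\cA$, the compression $[F]$ is the operator induced on the quotient $\Theta_2^*H^2/\Theta_1H^2$, so it depends multiplicatively on $F$. It vanishes exactly when $F\Theta_2^*H^2\subset\Theta_1H^2$, that is, when $\Theta_1^{-1}F\Theta_2^{-1}\in\cO^{n\times n}$. Finally, $[\psi I]=\psi(Z)$ for polynomials $\psi$. The numerator of $b$ therefore annihilates $Z$, which places the eigenvalues in $\mD$, and the identity extends to $\cO$ by Taylor approximation.
\end{proof}
\end{appendices}

\end{document}
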